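# Inpainting Every Signal from Its Fourier Magnitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for restoring missing samples from unpadded Fourier magnitudes concern generic or random signals. We show that no assumption on the signal is needed. Fix any signal of length $L$, and let each sample be lost independently with probability $\delta\le c/\log^{16}L$. With probability tending to one, the semidefinite relaxation of Bahrman, Krémé, Magron and Deleforge recovers the signal exactly. Under magnitude errors it obeys a square-root error bound whose constants depend neither on the signal nor on $L$. A clipped Gerchberg–Saxton iteration also converges to the signal. The loss rate is optimal for this error bound up to the exponent of the logarithm. For one gap of $d$ consecutive samples, we prove that the relaxation is exact, for every signal, at all but $32d$ positions of the gap.

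## I. Introduction

Inpainting is the recovery of samples that have been erased or corrupted beyond use [1]. It usually rests on a model of the signal, such as spectral sparsity [2]. Bahrman, Krémé, Magron and Deleforge [3] instead assume that the magnitudes of the discrete Fourier transform (DFT) of the whole signal are available, possibly with errors. They propose an alternating minimization (AM) related to the Gerchberg–Saxton algorithm [4], and a convex relaxation (CR) related to PhaseCut [5]. These methods work well on speech, but neither is proved to find the signal.

Earlier guarantees fall into two categories. Those in the first hold for generic or random signals. Almost every signal is determined when a block of about a third of its samples is missing [3]. When the known samples are Gaussian and about three times as numerous as those of the missing block, the block can be computed from the autocorrelation lags that depend linearly on it [6]. Multidimensional versions and a convex method are given in [7]. For scattered losses, however, no such lag remains once many more than $\sqrt{L\log L}$ samples are missing.

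Guarantees in the second category hold for arbitrary signals but use more measurements. A signal with nonzero endpoints is determined by its first half and its twofold oversampled magnitudes [8, Thm. 3.5]. Convex programming recovers any fixed signal from randomly masked spectra [9], and $O(\log L)$ masks suffice [10]. Without masks, a known part of the signal need not remove the ambiguities [11].

We focus on a single unmasked, unpadded spectrum of an arbitrary signal. The lack of a stable and efficient way to use known entries in Fourier phase retrieval is pointed out in [8] and motivates [3]. CR is also a case of the phase unmixing relaxation of Deleforge and Traonmilin [12]. They prove its stability when there are at least as many observations as unknown phases, and leave the underdetermined case open. Inpainting is always underdetermined.

We prove that CR stably restores $L/\mathrm{polylog}(L)$ randomly lost samples of **every** signal. The spectrum may have zeros, symmetries and any dynamic range. To our knowledge, even uniqueness was not known in this generality. The main step is a fact of Fourier analysis: any spectrum can be multiplied by a nonnegative gain, between $1/2$ and $3/2$ at most frequencies, so that the resulting signal vanishes on a given random set.

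Section II states the main theorem and analyzes the two methods. Section III shows that a logarithmic loss is necessary and treats contiguous gaps. Section IV concludes. The supplementary material constructs the gain.

## II. Methods

### A. From inpainting to phase-preserving filters

Let $L\ge2$, with indices in $\mathbb Z_L$. Put $\chi_t[k]=e^{-2\pi i kt/L}$, and let $\Phi$ be the unitary DFT matrix, with columns $\chi_t/\sqrt L$. We write $\odot$ for the entrywise product, and $\|\cdot\|$ for the Euclidean and operator norms.

Let $x^\natural\in\mathbb R^L$ be the signal and $f=\Phi x^\natural$ its spectrum. The observed positions form a set $v$ and the missing ones its complement $\bar v$. The corresponding column submatrices of $\Phi$ are $\Phi_v$ and $\Phi_{\bar v}$. We are given $x^\natural_v$ and magnitudes $b\in\mathbb R_+^L$, whose error is
$$\nu=\big\|\,b-|f|\,\big\|.$$

With $\widetilde m=[\Phi_v^{\mathsf H}\operatorname{diag}(b),\,-x^\natural_v]$, the relaxation CR of [3] reads
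$$\min_{\widetilde U\in\mathbb C^{(L+1)\times(L+1)}}\operatorname{tr}(\widetilde m^{\mathsf H}\widetilde m\,\widetilde U)\quad\text{s.t.}\quad\operatorname{diag}(\widetilde U)=\mathbf 1,\ \ \widetilde U\succeq0.\tag{1}$$
Given a minimizer, let $u$ consist of the first $L$ entries of its last column. The estimate is
$$\hat x_v=x^\natural_v,\qquad \hat x_{\bar v}=\Re\big(\Phi_{\bar v}^{\mathsf H}(b\odot u)\big).$$
This agrees with the eigenvector rounding of [3] when $\widetilde U$ has rank one.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Fix any $x^\natural\in\mathbb R^L$. Let each index belong to $\bar v$ independently with probability $\delta\le c/\log^{16}L$. With probability at least $1-C\sqrt\delta\,\log^2L$, both statements below hold.*

*(a) For every $b\in\mathbb R_+^L$ and every minimizer of (1),*
$$\|\hat x-x^\natural\|^2\le24\,\nu\|x^\natural\|+10\,\nu^2.\tag{2}$$
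*In particular, exact magnitudes determine $x^\natural$, and CR returns it.*

*(b) For $b=|f|$, the iterates of Algorithm 1 below satisfy $\|x^{(i)}-x^\natural\|^2\le144\,\|x^\natural\|^2/i$ for all $i\ge1$.*

The failure probability is $O(\log^{-6}L)$. It cannot be less than $\delta$ for all signals, since the sign of a lost impulse cannot be recovered.

Both statements follow from a dual certificate. For $T\subset\mathbb Z_L$, let $I_T$ be the coordinate projection onto $T$. A *certificate* is a pair $(\lambda,T)$, with $\lambda\in[0,\frac32]^L$, such that
$$\Phi_{\bar v}^{\mathsf H}(\lambda\odot f)=0,\qquad\lambda_k\ge\tfrac12\ \text{ for }k\notin T,\qquad\|I_T\Phi_{\bar v}\|\le\tfrac12.\tag{3}$$
Thus filtering $x^\natural$ by the gain $\lambda$, which rotates no phase, silences all the missing positions. Theorem 4, in the supplementary material, shows that a certificate exists with the probability stated in Theorem 1. In the rest of this section we assume (3).

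*Remark.* A certificate for $\bar v$ is also one for every subset of $\bar v$. Theorem 1 therefore covers zero-padded transforms, with $L$ the padded length. Its proof uses only the multiplicativity and orthogonality of characters, so it applies unchanged to any finite abelian group, and hence to images. It applies to complex signals if the real parts in the two estimators are dropped.

### B. Alternating minimization

We change one step of the AM scheme of [3]: magnitudes above their targets are lowered, and the others are left alone. Replacing circles by discs in this way is the idea behind PhaseMax [13], [14]; see also the convex method of [7].

> **Algorithm 1: clipped AM.** Start from $x^{(0)}_v=x^\natural_v$ and $x^{(0)}_{\bar v}=0$. For $i=0,1,\dots$:
> 1. Compute $y=\Phi x^{(i)}$.
> 2. Wherever $|y_k|>b_k$, replace $y_k$ by $b_ky_k/|y_k|$.
> 3. Set $x^{(i+1)}_v=x^\natural_v$ and $x^{(i+1)}_{\bar v}=\Re(\Phi_{\bar v}^{\mathsf H}y)$.

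Each iteration costs two fast Fourier transforms.

*Proof of Theorem 1(b).* We may assume $x^\natural\ne0$. Let $h_i=x^{(i)}-x^\natural$ and $r_i=\|(|\Phi x^{(i)}|-b)_+\|$. An iteration projects successively onto two closed convex sets containing $x^\natural$, and the first projection moves the iterate by $r_i$. Hence
$$\|h_{i+1}\|^2\le\|h_i\|^2-r_i^2.$$
In particular $\|h_i\|\le\|x^\natural\|$ and $\|x^{(i)}\|\le2\|x^\natural\|$.

Since $h_i$ is supported on $\bar v$, (3) gives
$$\tfrac38\|h_i\|^2\le\sum_k\lambda_k|\Phi h_i|_k^2=\sum_k\lambda_k\big(|\Phi x^{(i)}|_k^2-b_k^2\big)\le\tfrac32\,r_i\cdot3\|x^\natural\|.$$
So $\gamma_i=\|h_i\|^2/\|x^\natural\|^2$ satisfies $\gamma_{i+1}\le\gamma_i-\gamma_i^2/144$. As long as $\gamma_{i+1}>0$, this implies $1/\gamma_{i+1}\ge1/\gamma_i+1/144$. ∎

### C. Convex relaxation

*Proof of Theorem 1(a).* Taking a Schur complement, write the minimizer as
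$$\widetilde U=\begin{bmatrix}uu^{\mathsf H}+RR^{\mathsf H}&u\\u^{\mathsf H}&1\end{bmatrix}.$$
Define
$$h=\Phi^{\mathsf H}(b\odot u)-x^\natural,\qquad H=[\,h,\ \Phi^{\mathsf H}\operatorname{diag}(b)R\,].$$
The objective of (1) equals $\|H_v\|_F^2$, where $H_v$ consists of the rows of $H$ indexed by $v$. The phases of $f$ give a feasible rank-one matrix with objective at most $\nu^2$. Therefore $\|H_v\|_F\le\nu$.

Let $q_k$ be the squared norm of row $k$ of $\Phi H$. The diagonal constraint gives
$$q_k+2\Re\big(\overline{f_k}\,(\Phi h)_k\big)=b_k^2-|f_k|^2.\tag{4}$$
Multiply by $\lambda_k$ and sum. The vector $\Phi^{\mathsf H}(\lambda\odot f)$ is supported on $v$ and has norm at most $\frac32\|x^\natural\|$, so
$$\tfrac12\sum_{k\notin T}q_k\le\sum_k\lambda_kq_k\le3\nu\|x^\natural\|+\tfrac32\nu\big(2\|x^\natural\|+\nu\big).$$
The last condition in (3) gives
$$\sum_{k\in T}q_k\le\big(\tfrac12\|H\|_F+\nu\big)^2\le\tfrac12\|H\|_F^2+2\nu^2.$$
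Since $\sum_kq_k=\|H\|_F^2$, we obtain $\|H\|_F^2\le24\nu\|x^\natural\|+10\nu^2$. Finally, $\|\hat x-x^\natural\|\le\|h\|\le\|H\|_F$. ∎

If $\nu=0$ and $f$ has no zero, the proof also shows that the minimizer is unique and has rank one.

## III. Other missing fractions and patterns

### A. Influence of the missing fraction

Let $x$ be any real signal that agrees with $x^\natural$ on $v$. For $b=|\Phi x|$, its phases give a minimizer of (1) with $\hat x=x$. So (2) bounds $\|x-x^\natural\|$ by the difference between the two magnitude vectors. This is a property of the inverse problem itself, and we now examine its limits.

Let $e_t$ be the unit impulse at $t$, and let $o_t=e_t-e_{-t}$. The magnitudes of $e_0$ and $e_0+\epsilon o_t$ differ by $O(\epsilon^2)$. Hence the square-root dependence on $\nu$ in (2) is optimal as soon as two distinct positions $\pm t$ are lost. This happens with probability tending to one when $\delta\sqrt L\to\infty$.

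At higher loss rates, even square-root stability fails.

**Theorem 2.** *Fix $0<\alpha<\frac12$. Let $L\to\infty$ through powers of two, and let samples be lost independently with probability $\delta\ge(\log L)^{-\alpha}$. There are deterministic signals $x^\natural\in\mathbb R^L$ for which the following holds with probability tending to one. There exist real signals $x_\epsilon$, equal to $x^\natural$ on $v$, such that as $\epsilon\downarrow0$,*
$$\|x_\epsilon-x^\natural\|\asymp\epsilon,\qquad\big\||\Phi x_\epsilon|-|\Phi x^\natural|\big\|=O(\epsilon^4).$$
*Consequently (2) fails, whatever constants replace $24$ and $10$.*

*Proof.* Choose a power of two $m$ within a factor two of $(\log L)^{\alpha+1/2}$, and put $N=L/m$. Then $m\delta^2\to\infty$ and $\delta^{8m}\ge L^{-o(1)}$. Let $Q$ average a signal over all shifts by multiples of $N$. In the Fourier domain, $Q$ keeps exactly the frequencies divisible by $m$. Set
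$$x^\natural=Qo_1+(I-Q)e_0.$$

Two events have probability tending to one. First, one of the $m$ disjoint pairs $\{s,-s\}$ with $s\equiv1\pmod N$ is lost. Second, for some multiple $t$ of $4$ in $(N/10,N/8)$, the eight residue classes $\pm t\pm1$ and $\pm2t\pm1$ modulo $N$ are entirely lost. Indeed, there are $\Theta(N)$ choices of $t$, they involve disjoint classes, and each succeeds with probability $\delta^{8m}$.

For such $s$ and $t$, with $*$ denoting circular convolution, put
$$x_\epsilon=x^\natural+\epsilon\,Q(o_1*o_t)+\tfrac{\epsilon^2}2\,Q\big(o_1*(e_{2t}+e_{-2t})\big)-\epsilon^2o_s.$$
Only lost samples are changed, and $Q(o_1*o_t)\ne0$.

Suppose $m$ divides $k$. Then $\chi_s[k]=\chi_1[k]$. Writing $\chi_t[k]-\chi_{-t}[k]=i\theta$ with $\theta$ real, we get
$$(\Phi x_\epsilon)_k=f_k\big(1+i\epsilon\theta-\epsilon^2\theta^2/2\big).$$
The last factor has squared modulus $1+\epsilon^4\theta^4/4$.

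At every other frequency, $f_k=1/\sqrt L$ and the perturbation is imaginary and $O(\epsilon^2)$. In both cases the magnitude changes by $O(\epsilon^4)$. ∎

Along these lengths, the largest loss rate at which every signal satisfies a bound of the form (2) therefore lies between $c(\log L)^{-16}$ and $(\log L)^{-1/2+o(1)}$.

### B. Contiguous gaps

The experiments of [3] remove one block of samples. In that case an algebraic argument gives exact recovery of every signal at a constant missing fraction, for most positions of the block.

**Theorem 3.** *Fix any $x^\natural\in\mathbb R^L$ and $1\le d\le L$, and let $b=|f|$. For all but at most $32d$ values of $a\in\mathbb Z_L$, every minimizer of (1) with $\bar v=\{a,\dots,a+d-1\}$ gives $\hat x=x^\natural$.*

The order $d$ is optimal, as an impulse shows.

*Proof.* We may assume $32d\le L$. Call $a$ *bad* if the conclusion fails there. At a bad position, the proof of Theorem 1(a) up to (4) gives $H_v=0$ and $h\neq0$. With $g=\Phi h$, equation (4) becomes
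$$q+\bar f\odot g+f\odot\bar g=0.$$
Here $g$ is a nonzero combination of the $\chi_t$ with $a\le t<a+d$, and $q$ is a nonzero combination of the $\chi_t$ with $|t|<d$.

Take bad positions $a_1,a_2,a_3$, with vectors $q^{(j)},g^{(j)}$. At each frequency $k$, the $3\times3$ matrix with rows $\big(q^{(j)}_k,\,g^{(j)}_k,\,\bar g^{(j)}_k\big)$ annihilates $(1,\bar f_k,f_k)^{\mathsf T}$. So its determinant vanishes for all $k$.

The six terms of the determinant have the form $\pm q^{(l)}\odot g^{(i)}\odot\bar g^{(j)}$. Such a term involves only characters $\chi_t$ with $t$ within circular distance $2d-2$ of $a_i-a_j$. It is nonzero, because it is a product of nonzero Laurent polynomials whose exponents span less than $L$. For the terms to cancel, $\Delta=a_1-a_2$ must lie within $4d-4$ of one of
$$-\Delta,\qquad\pm(a_3-a_1),\qquad\pm(a_3-a_2).$$

Suppose some bad pair $a_1,a_2$ has $2\Delta$ farther than $4d-4$ from $0$. Then every bad $a_3$ lies within $4d-4$ of $a_1\pm\Delta$ or $a_2\pm\Delta$, which allows at most $4(8d-7)$ positions. Otherwise, $2(a_1-a_2)$ is within $4d-4$ of $0$ for all bad pairs, which allows at most $2(8d-7)$ positions. ∎

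## IV. Conclusion

Fourier magnitudes protect every signal against the random loss of $L/\mathrm{polylog}(L)$ samples, and the relaxation of [3] restores those samples stably. The result is asymptotic. We have not optimized the exponent $16$, and the theorem does not explain the success observed in [3] with a third of the samples missing. Two questions remain open. One is the sharp power of the logarithm for the bound (2). The other is whether exact recovery of every signal persists at a small constant rate of independent losses, where Theorem 2 rules out that bound.

## Supplementary material

### A. Problem setting and tools

The usual way to build a certificate would be to project $\mathbf 1$ onto the orthogonal complement of the vectors $\bar f\odot\chi_t$, $t\in\bar v$, and their conjugates. One would then use the good conditioning of this random family. For an arbitrary $f$, it can be arbitrarily ill-conditioned. For example, if $f$ is nearly real, the vector for $t$ nearly equals the conjugate of the vector for $-t$.

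We show that, after a reweighting of the frequencies, all near-dependencies are confined to small clusters. We then bound the projection in sup norm through an inequality in which the unknown bound appears on both sides. The reweighting is in the spirit of Lewis's change of density [15]. The norm estimate in Lemma 2 follows the decoupling approach to random submatrices [16], [17]. Sequential couplings based on Harris's inequality appear, for instance, in [18].

Let $\ell=\lceil\log L\rceil$. The letter $C$ denotes absolute constants. We use three published results.

**Matrix Chernoff inequality [19].** Let $X_j$ be independent Hermitian matrices of order $N$, with $0\preceq X_j\preceq RI$. For $y\ge0$,
$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|>2\Big\|\sum_j\mathbb EX_j\Big\|+Ry\Big)\le Ne^{-y}.\tag{5}$$

**Harris's inequality [20].** Under a product measure on subsets of a finite set, conditioning on a decreasing event does not increase the probability of an increasing event.

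**Martingales in $\ell_r$ [21].** For $r\ge2$, martingale differences $d_j$ in a real space $\ell_r$ satisfy $\mathbb E\|\sum_jd_j\|_r^2\le(r-1)\sum_j\mathbb E\|d_j\|_r^2$.

We need the following consequence of the last result. Let $S$ contain each element $\omega$ of a finite set independently with probability $p$, and let $F(S)\in\mathbb C^L$. The increment at $\omega$ of the Doob martingale of $F$ is $\mathbb 1_{\omega\in S}-p$ times the conditional expectation of $F(S\cup\omega)-F(S\setminus\omega)$ given the earlier elements. Taking $r=2\ell$ in $\mathbb R^{2L}$ and using Jensen's inequality gives
$$\mathbb E\|F-\mathbb EF\|_\infty^2\le C\ell p\sum_\omega\mathbb E\|F(S\cup\omega)-F(S\setminus\omega)\|_\infty^2.\tag{6}$$

### B. Existence of certificates: statement and proof

**Theorem 4.** *There are absolute constants $c,C>0$ such that the following holds. Fix any $f\in\mathbb C^L$. Let each index belong to $\bar v$ independently with probability $\delta\le c/\log^{16}L$. Then a certificate (3) exists with probability at least $1-C\sqrt\delta\,\log^2L$.*

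*Proof.* Let $c_0\le\frac12$ be a small absolute constant, fixed in Lemma 2. Set
$$p=\sqrt\delta,\quad\tau=\frac{c_0}\ell,\quad\kappa=\frac{\tau^2}{4\ell},\quad\rho=\frac\kappa{200\ell},\quad n=\Big\lceil\frac{5\log L}{\log(1/\rho)}\Big\rceil.$$
Then $n\le\ell$ and $\rho^n\le L^{-5}\le\rho^{n-1}$. Since $\rho\asymp\ell^{-4}$, a small enough $c$ ensures $p\le\rho^2/16$ and makes $\ell^2p$ as small as we need.

We may assume $p\ge1/L$. Otherwise $\bar v$ is empty except with probability $Lp^2\le p$, and $(\mathbf 1,\emptyset)$ is then a certificate.

Let $\Omega=\mathbb Z_L\times\{1,2\}$, and let $S$ contain each element of $\Omega$ independently with probability $p$. We realize the missing set as
$$\bar v=\{t:\ (t,1)\in S\text{ and }(-t,2)\in S\}.$$
The group $\mathbb Z_L$ acts on $\Omega$ by translating the first coordinate, and this action preserves the law of $S$.

For weights $w\in[0,1]^L$, to be chosen, define
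$$a_{(t,1)}=w\odot\bar f\odot\chi_t,\qquad a_{(t,2)}=w\odot f\odot\chi_t.$$
Fix $\varepsilon>0$. It will tend to zero at the end, and none of the three lemmas has constants depending on it. For $J\subset\Omega$, let $V_J$ have columns $a_\omega$, $\omega\in J$, and put
$$U_J=V_J(V_J^{\mathsf H}V_J+\varepsilon^2I)^{-1/2},\qquad P_J=U_JU_J^{\mathsf H},\qquad P_\emptyset=0.$$
These matrices are continuous in $w$. They satisfy $0\preceq P_J\preceq I$, $\operatorname{tr}P_J\le|J|$, and
$$P_{J+s}=\operatorname{diag}(\chi_s)\,P_J\,\operatorname{diag}(\chi_s)^{\mathsf H}.\tag{7}$$
A matrix that is invariant under all the conjugations in (7) is diagonal.

We also use a geometric description of these matrices. Let $W_J\subset\mathbb C^L\oplus\mathbb C^\Omega$ be spanned by the linearly independent vectors $(a_\omega,\varepsilon e_\omega)$, $\omega\in J$. Multiplying the matrix of these vectors on the right by $(V_J^{\mathsf H}V_J+\varepsilon^2I)^{-1/2}$ gives a matrix $\widehat U_J$. Its columns are an orthonormal basis of $W_J$, and its first $L$ rows form $U_J$. Thus $P_J$ is the upper left block of the orthogonal projection onto $W_J$. Moreover,
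$$\widehat U_A^{\mathsf H}\widehat U_B=U_A^{\mathsf H}U_B\qquad\text{if }A\cap B=\emptyset.\tag{8}$$

For $1\le|J|\le2n$, define $z(J)\ge0$ recursively. Singletons have $z(J)=\rho$. For larger sets,
$$z(J)=\tau^{-2}\sum_{J=A\sqcup B}z(A)\,z(B)\operatorname{tr}(P_AP_B),\tag{9}$$
where the sum runs over ordered partitions into two nonempty sets. Put
$$D=\sum_{1\le|J|\le2n}z(J)P_J.$$
By (7), $z$ is translation invariant and $D$ is diagonal.

**Lemma 1 (choice of weights).** *There is a deterministic $w\in[0,1]^L$ such that, with $T=\{k:w_k<1\}$,*
$$D\preceq\kappa I,\qquad\sum_Jz(J)\le3L\rho,\qquad|T|\le\frac L{50\ell}.\tag{10}$$
*Moreover, for all $k$ and all $1\le|J|\le2n$,*
$$z(J)\,P_J[k,k]\le\kappa|J|/L.\tag{11}$$

*Proof.* Consider the map that replaces each $w_k$ by the point of $[0,1]$ nearest to $w_k+\kappa-D[k,k]$. It is continuous, so Brouwer's theorem gives a fixed point $w$.

If $w_k=0$, then row $k$ of every $U_J$ vanishes and $D[k,k]=0$. This is impossible at a fixed point. Hence $w_k>0$, which forces $D[k,k]\le\kappa$, with equality if $w_k<1$.

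Let $Z=\sum_{|J|\ge2}z(J)$. All terms in (9) are nonnegative, so
$$Z\le\tau^{-2}\operatorname{tr}(D^2)\le\frac{\operatorname{tr}D}{4\ell}.$$
On the other hand, $\operatorname{tr}D\le2L\rho+2\ell Z$. It follows that $\operatorname{tr}D\le4L\rho$ and $Z\le L\rho$. Together with $\kappa|T|\le\operatorname{tr}D$, this proves (10).

The stabilizer of $J$ acts freely on $J$, so $J$ has at least $L/|J|$ distinct translates. Each contributes $z(J)P_J[k,k]$ to $D[k,k]$. This proves (11). ∎

Fix these weights. Call $J$ a *cluster* if $1\le|J|\le2n$ and $z(J)\ge\rho^{|J|}$, and call a cluster *small* if $|J|\le n$. Singletons are small clusters. By (9), if $A,B$ are disjoint small clusters, then
$$\operatorname{tr}(P_AP_B)>\tau^2\quad\Longrightarrow\quad A\cup B\text{ is a cluster}.\tag{12}$$
Since $p\le\rho$, we also have
$$\sum_{J\text{ small cluster}}p^{|J|}P_J\preceq D\preceq\kappa I.\tag{13}$$

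**Lemma 2 (near-dependencies stay within clusters).** *With probability at least $1-2L^{-4}$, the set $S$ has a partition $\mathcal C$ into small clusters such that*
$$\Big\|\sum_{J\in\mathcal C}\widehat U_J\beta_J\Big\|^2\ge\frac12\sum_{J\in\mathcal C}\|\beta_J\|^2\qquad\text{for all }\beta_J\in\mathbb C^J.\tag{14}$$

*Proof.* **The partition.** Scan the small clusters in a fixed order of nonincreasing size. Select a cluster if it is contained in $S$ and disjoint from those already selected. Since singletons are scanned, the selected family $\mathcal C$ partitions $S$.

The probability that $S$ contains a cluster that is not small is at most
$$\sum_{J\text{ cluster},\ |J|>n}p^{|J|}\le(p/\rho)^n\sum_Jz(J)\le\rho^n\cdot3L\rho\le L^{-4}.$$
Outside this event,
$$\operatorname{tr}(P_AP_B)\le\tau^2\qquad\text{for all distinct }A,B\in\mathcal C.\tag{15}$$
Otherwise (12) would make $A\cup B$ a cluster contained in $S$, hence a small one. It would have been scanned before $A$ and $B$, and selected.

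**Comparison with an independent family.** Condition on the selections made before $J$ is scanned, and let $S_0$ be the union of the clusters selected so far. The conditioning consists of the event $S_0\subset S$ and a decreasing event on $S\setminus S_0$, namely that certain sets are not contained in $S$. If $J$ meets $S_0$, it is not selected. Otherwise, Harris's inequality bounds its conditional probability of selection by $p^{|J|}$.

By sequential coupling, we may therefore assume $\mathcal C\subset\mathcal C'$, where $\mathcal C'$ contains each small cluster $J$ *independently* with probability $p^{|J|}$.

**A deterministic matrix.** Let $G$ be the Hermitian block matrix, indexed by all small clusters, with
$$G_{AB}=\begin{cases}U_A^{\mathsf H}U_B&\text{if }A\ne B\text{ and }\operatorname{tr}(P_AP_B)\le\tau^2,\\0&\text{otherwise.}\end{cases}$$
By (10), there are at most $3L\rho^{1-n}\le3L^6$ small clusters. So the order $N$ of $G$ satisfies $\log N\le9\ell$.

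Let $\Lambda$ be block diagonal with blocks $p^{|J|/2}I$, and let $G_A$ be block row $A$ of $G$. We claim that
$$\|G_{AB}\|\le\tau,\qquad\|G_A\Lambda\|\le\tau,\qquad\|\Lambda G\Lambda\|\le\tau.\tag{16}$$
The first bound holds because $\|U_A^{\mathsf H}U_B\|_F^2=\operatorname{tr}(P_AP_B)$. The second follows from (13), which gives
$$\sum_Bp^{|B|}\operatorname{tr}(P_AP_B)\le\kappa\ell=\tau^2/4.\tag{17}$$

For the third, let $G^0$ be the matrix of all the blocks $U_A^{\mathsf H}U_B$. Then $\|\Lambda G^0\Lambda\|\le\kappa$ by (13). Each off-diagonal block of $G^0-G$ has norm at most $\operatorname{tr}(P_AP_B)/\tau$, and each diagonal block has norm at most $1$. The Schur test with weights $p^{|B|/2}$, combined with (17), gives
$$\|\Lambda(G^0-G)\Lambda\|\le\max_A\sum_Bp^{|B|}\|(G^0-G)_{AB}\|\le p+\tau/4.$$
As $\kappa+p+\tau/4\le\tau$, the claim follows.

**The random submatrix.** Let $\Xi$ be the block-diagonal projection onto the clusters of $\mathcal C'$, and let $\Xi'$ be an independent copy. For a random matrix $Y$, write
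$$\mathcal N(Y)=\big(\mathbb E\|Y\|^{4\ell}\big)^{1/(2\ell)},$$
which is the $L^{2\ell}$ norm of $\|Y\|^2$.

Suppose $Y$ is deterministic, with at most $N$ rows and with block columns $Y_B$. Apply (5) to $\sum_{B\in\mathcal C'}Y_BY_B^{\mathsf H}$. An exponential variable of mean one has $L^{2\ell}$ norm at most $2\ell$, so
$$\mathcal N(Y\Xi)\le2\|Y\Lambda\|^2+11\ell\max_B\|Y_B\|^2.\tag{18}$$
By (16), both $\mathcal N(G_A\Xi)$ and $\mathcal N(\Lambda G\Xi)$ are at most $13\ell\tau^2$. Now apply (18) to $Y=\Xi G$ and $\Xi'$, conditionally on $\Xi$. Since $G$ is Hermitian, this gives
$$\mathcal N(\Xi G\Xi')\le2\,\mathcal N(\Lambda G\Xi)+11\ell\,N^{1/(2\ell)}\max_A\mathcal N(G_A\Xi)\le C\ell^2\tau^2.$$

Let $\Sigma$ be the projection that keeps each block independently with probability $\frac12$. The diagonal blocks of $G$ vanish, so $G=4\,\mathbb E[\Sigma G(I-\Sigma)]$. For fixed $\Sigma$, the matrix $\Sigma\Xi G\Xi(I-\Sigma)$ has the same law as $\Sigma\Xi G\Xi'(I-\Sigma)$. Hence
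$$\mathcal N(\Xi G\Xi)\le16\,\mathcal N(\Xi G\Xi')\le Cc_0^2.$$
Choose $c_0$ to make this at most $1/(4e^2)$. Markov's inequality then gives
$$\mathbb P\big(\|\Xi G\Xi\|>\tfrac12\big)\le e^{-4\ell}\le L^{-4}.$$

By (8) and (15), the Gram matrix of $[\widehat U_J]_{J\in\mathcal C}$ is the identity plus a principal submatrix of $\Xi G\Xi$. This proves (14). ∎

**Lemma 3 (sup-norm bound).** *We have $\|P_S\mathbf 1\|_\infty\le\frac12$ with probability at least $1-C\ell^2p$.*

*Proof.* Let $\mathcal G$ be the event of Lemma 2.

**The mean.** On $\mathcal G$, (14) shows that the projection onto $W_S$ is at most $2\sum_{J\in\mathcal C}\widehat U_J\widehat U_J^{\mathsf H}$. Thus $P_S\preceq2\sum_{J\in\mathcal C}P_J$ on $\mathcal G$, and (13) gives
$$0\preceq\mathbb EP_S\preceq(2\kappa+2L^{-4})I\preceq\tfrac14I.\tag{19}$$
By (7), $\mathbb EP_S$ is diagonal. In particular, $\|\mathbb EP_S\mathbf 1\|_\infty\le\frac14$.

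**The fluctuations.** Let $\widehat\phi_\omega$ be a unit vector of $W_{S\cup\omega}$ orthogonal to $W_{S\setminus\omega}$. It is unique up to a phase and does not depend on whether $\omega\in S$. Let $\phi_\omega$ consist of its first $L$ entries. Then $\|\phi_\omega\|\le1$ and
$$P_{S\cup\omega}-P_{S\setminus\omega}=\phi_\omega\phi_\omega^{\mathsf H}.$$
We will bound each of the following two finite quantities in terms of the other:
$$\Theta=\mathbb E\sum_{\omega\in S}\|\phi_\omega\|_\infty^2=p\sum_{\omega\in\Omega}\mathbb E\|\phi_\omega\|_\infty^2,\qquad K=\sup_{\|g\|_\infty\le1}\mathbb E\|(I-P_S)g\|_\infty^2.$$

Fix a deterministic $g$ with $\|g\|_\infty\le1$. By (6),
$$\mathbb E\|(P_S-\mathbb EP_S)g\|_\infty^2\le C\ell p\sum_\omega\mathbb E\Big[\|\phi_\omega\|_\infty^2\,|\phi_\omega^{\mathsf H}g|^2\Big].$$
Up to a phase, $\phi_{\omega+s}$ has the same law as $\chi_s\odot\phi_\omega$, and modulation preserves the sup norm. Inside the sum we may therefore replace $|\phi_\omega^{\mathsf H}g|^2$ by
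$$\frac1L\sum_s|(\chi_s\odot\phi_\omega)^{\mathsf H}g|^2=\|\bar\phi_\omega\odot g\|^2\le1.$$
This proves the first inequality below. The second follows from it, because $I-\mathbb EP_S$ is diagonal with entries in $[0,1]$:
$$\mathbb E\|(P_S-\mathbb EP_S)g\|_\infty^2\le C\ell\,\Theta,\qquad K\le2+C\ell\,\Theta.\tag{20}$$

**Bounding $\Theta$ by $K$.** Suppose $\mathcal G$ holds, and let $\omega\in J\in\mathcal C$. Expand $\widehat\phi_\omega=\sum_{A\in\mathcal C}\widehat U_A\beta_A$. By (14), $\|\beta_J\|^2\le2$. The vector $\widehat\phi_\omega$ is orthogonal to $W_{S\setminus J}$, which contains all the terms with $A\ne J$. Projecting onto the orthogonal complement of that space and using (8) gives
$$\phi_\omega=(I-P_{S\setminus J})U_J\beta_J.$$
Let $u_{J,1},\dots,u_{J,|J|}$ be the columns of $U_J$. By the Cauchy–Schwarz inequality,
$$\|\phi_\omega\|_\infty^2\le2\sum_j\|(I-P_{S\setminus J})u_{J,j}\|_\infty^2.\tag{21}$$

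For a fixed small cluster $J$, the set $S\setminus J$ is independent of $S\cap J$. It equals $S$ on the event $S\cap J=\emptyset$, whose probability is at least $2^{-|J|}$. Together with (11), this yields
$$\mathbb E\Big[\mathbb 1_{J\subset S}\,\|(I-P_{S\setminus J})u_{J,j}\|_\infty^2\Big]\le(2p)^{|J|}K\|u_{J,j}\|_\infty^2\le(2p)^{|J|}K\,\frac{\kappa|J|}{L\,z(J)}.$$

Sum (21) over $\omega\in S$, and enlarge $\mathcal C$ to the family of all small clusters contained in $S$. Outside $\mathcal G$, use $|S|\le2L$ and $\|\phi_\omega\|_\infty\le1$. We obtain
$$\Theta\le4L^{-3}+\frac{2\kappa K}L\sum_{J\text{ small cluster}}\frac{|J|^3(2p)^{|J|}}{z(J)}.$$
Every cluster satisfies $1/z(J)\le z(J)\rho^{-2|J|}$. Also $2p/\rho^2\le\frac18$, so $j^3(2p/\rho^2)^j\le2p/\rho^2$ for all integers $j\ge1$. By (10),
$$\Theta\le4L^{-3}+\frac{2\kappa K}L\cdot\frac{2p}{\rho^2}\cdot3L\rho=4L^{-3}+2400\,\ell pK.\tag{22}$$

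Insert the bound on $K$ from (20) into (22). Since $\ell^2p$ is small, the term containing $\Theta$ on the right can be absorbed on the left. As $p\ge1/L$, we get $\Theta\le C\ell p$. Hence
$$\mathbb E\|(P_S-\mathbb EP_S)\mathbf 1\|_\infty^2\le C\ell^2p.$$
The lemma follows from Markov's inequality and the bound on the mean. ∎

**End of the proof of Theorem 4.** The set $T$ is deterministic. The matrix $I_T\Phi_{\bar v}\Phi_{\bar v}^{\mathsf H}I_T$ is a sum of independent positive semidefinite matrices, each of norm at most $|T|/L\le1/(50\ell)$, and its mean is $\delta I_T$. By (5) with $y=5\ell$,
$$\|I_T\Phi_{\bar v}\|^2\le2\delta+\tfrac1{10}\le\tfrac14$$
except with probability $L^{-4}$.

Suppose that this bound and the conclusion of Lemma 3 both hold. Set
$$\mu=(I-P_S)\mathbf 1,\qquad\lambda=w\odot\Re\mu.$$
Then $0\le\lambda_k\le\frac32$ for all $k$, and $\lambda_k\ge\frac12$ outside $T$. Moreover,
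$$\|V_S^{\mathsf H}\mu\|=\big\|\varepsilon^2(V_S^{\mathsf H}V_S+\varepsilon^2I)^{-1}V_S^{\mathsf H}\mathbf 1\big\|\le\varepsilon\sqrt L.$$
For $t\in\bar v$, both $(t,1)$ and $(-t,2)$ lie in $S$. Therefore
$$\big|\chi_t^{\mathsf H}(\lambda\odot f)\big|=\tfrac12\Big|a_{(t,1)}^{\mathsf H}\mu+\overline{a_{(-t,2)}^{\mathsf H}\mu}\Big|\le\varepsilon\sqrt L.$$

Let $\mathcal V_\varepsilon$ be the family of sets $\bar v$ for which some pair $(\lambda,T)$, with $\lambda\in[0,\frac32]^L$, satisfies (3) with its first condition relaxed to $\|\Phi_{\bar v}^{\mathsf H}(\lambda\odot f)\|_\infty\le\varepsilon$. We have shown that $\mathbb P(\bar v\in\mathcal V_\varepsilon)\ge1-C\ell^2p$ for every $\varepsilon>0$. These families shrink as $\varepsilon\downarrow0$, so their intersection satisfies the same bound. The pairs $(\lambda,T)$ range over a compact set, so every $\bar v$ in the intersection has an exact certificate. ∎

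## References

[1] A. Adler, V. Emiya, M. G. Jafari, M. Elad, R. Gribonval and M. D. Plumbley, "Audio inpainting," *IEEE Trans. Audio, Speech, Lang. Process.*, 2012.

[2] E. J. Candès, J. Romberg and T. Tao, "Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inf. Theory*, 2006.

[3] L. Bahrman, M. Krémé, P. Magron and A. Deleforge, "Signal inpainting from Fourier magnitudes," with supplementary material, arXiv:2210.15951, 2022.

[4] R. W. Gerchberg and W. O. Saxton, "A practical algorithm for the determination of phase from image and diffraction plane pictures," *Optik*, 1972.

[5] I. Waldspurger, A. d'Aspremont and S. Mallat, "Phase recovery, MaxCut and complex semidefinite programming," *Math. Program.*, 2015.

[6] Z. Yuan and H. Wang, "Phase retrieval with background information," arXiv:1802.01256, 2018.

[7] Z. Yuan, H. Yang, N. Leng and H. Wang, "Phase retrieval with background information: decreased references and efficient methods," arXiv:2308.08328, 2023.

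[8] T. Bendory, R. Beinert and Y. C. Eldar, "Fourier phase retrieval: uniqueness and algorithms," arXiv:1705.09590, 2017.

[9] E. J. Candès, X. Li and M. Soltanolkotabi, "Phase retrieval from coded diffraction patterns," *Appl. Comput. Harmon. Anal.*, 2015.

[10] G. Huang and S. Li, "PhaseLift for coded diffraction patterns: optimal sampling rate," arXiv:2608.02450, 2026.

[11] R. G. Novikov and T. Xu, "On phase retrieval for continuous and discrete Fourier transforms," arXiv:2604.25662, 2026.

[12] A. Deleforge and Y. Traonmilin, "Phase unmixing: multichannel source separation with magnitude constraints," in *Proc. ICASSP*, 2017.

[13] S. Bahmani and J. Romberg, "Phase retrieval meets statistical learning theory: a flexible convex relaxation," in *Proc. AISTATS*, 2017.

[14] T. Goldstein and C. Studer, "PhaseMax: convex phase retrieval via basis pursuit," *IEEE Trans. Inf. Theory*, 2018.

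[15] D. R. Lewis, "Finite dimensional subspaces of $L_p$," *Studia Math.*, 1978.

[16] J. A. Tropp, "The random paving property for uniformly bounded matrices," *Studia Math.*, 2008.

[17] S. Chrétien and S. Darses, "Invertibility of random submatrices via tail-decoupling and a matrix Chernoff inequality," *Statist. Probab. Lett.*, 2012.

[18] O. Riordan, "Random cliques in random graphs and sharp thresholds for $F$-factors," *Random Structures Algorithms*, 2022.

[19] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[20] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, 1960.

[21] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994.
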